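# Minimax Rates for Private Federated Sparse Learning with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsity lets a trusted curator learn privately with an error that is only logarithmic in the dimension. We determine how much of this benefit survives when the data are split among clients who trust neither a server nor each other. There are $N\ge2$ clients with $m$ records each, drawn from different distributions. The global model is $k$-sparse in $\mathbb R^d$ with norm at most one, and the whole communication must be $(\epsilon,\delta)$-differentially private for each record. Let $\zeta$ bound the dissimilarity of the clients' gradients at the optimum, and let $Q=Nm^2\epsilon^2$. Up to logarithmic factors, including $\log(1/\delta)$, the optimal squared error is

$$\min\Big\{1,\ \frac{k}{Nm}+\frac{k^2}{Q}+\min\Big\{\frac{kd}{Q},\ \frac km+\frac{k\zeta}{\sqrt Q}\Big\}\Big\}.$$

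The upper bound assumes sub-exponential gradient coordinates, restricted curvature of constant order, and at least logarithmically many records per client. It is attained by a one-pass hard thresholding method that does not need to know $\zeta$. The lower bound assumes $\epsilon\le1$ and $\delta\le\epsilon^4/d^2$. It holds for arbitrarily interactive protocols, for mean estimation, linear regression and logistic regression. Both bounds extend to arbitrary profiles of heterogeneity. In particular, two heterogeneous clients can need $\Omega(\sqrt d/\epsilon)$ records to learn a 1-sparse vector.

*Keywords:* Sparse learning, differential privacy, federated learning, minimax rate

## 1. Introduction

Hospitals and banks often want a common sparse model but cannot pool their records, and they serve different populations. We study the federated sparse learning problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1N\sum_{i=1}^NF_i(x)\quad\text{subject to}\quad\|x\|_0\le k,\qquad F_i(x)=E_{z\sim\mathcal D_i}[f_z(x)].\tag{1}$$

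Client $i$ holds $m$ records from $\mathcal D_i$, and all records are independent. The target is a $k$-sparse vector $x^*$ with $\nabla F(x^*)=0$. Everything the clients send must be differentially private (DP).

Liang, Tong, Ding, Pan and Bi [1] analyze stochastic hard thresholding (HT) with Gaussian gradient noise for a single data holder. They ask whether federated learning can benefit from such methods, and report experiments with heterogeneous clients, without a theory for that setting.

Their noise is proportional to the Euclidean norm of an individual gradient, which is of order $\sqrt d$ in standard high-dimensional models. In Problem (1), this calibration gives a privacy error of order $kd/Q$, where

$$Q:=Nm^2\epsilon^2 .$$

Private selection removes the factor $d$ for a single data holder [2]. However, selection errors need not average out over clients, and a client that learns alone learns the wrong model when the $\mathcal D_i$ differ.

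We show that the optimal error depends on how many coordinates look like signal to an individual client. Let $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$, where $\lambda_s$ bounds the average over clients of the $s$-th largest magnitude in $\nabla F_i(x^*)$. We call $\lambda$ the *heterogeneity profile*, and define

$$\Psi:=\frac1{Nm}+\min\Big\{\frac1m,\frac dQ\Big\}+\min_{k\le s\le d}\Big(\lambda_{s+1}^2+\frac sQ\Big).\tag{2}$$

The usual dissimilarity bound $\frac1N\sum_i\|\nabla F_i(x^*)\|^2\le\zeta^2$ gives the profile $\lambda_s=\zeta/\sqrt s$. Table 1 shows this case.

**Table 1:** Squared error without a trusted server. Logarithmic factors, model constants and the trivial bound $1$ are omitted.

| Method | Reference | Clients | Squared error |
|---|---|---|---|
| Gradient perturbation, then HT | see [1, 3] | any | $\frac k{Nm}+\frac{kd}Q$ |
| One client alone | [2] | identical | $\frac km+\frac{k^2}{m^2\epsilon^2}$ |
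| DP-FedShrink-HT | Theorem 4.5 | dissimilarity $\zeta$ | $\frac k{Nm}+\frac{k^2}Q+\min\{\frac{kd}Q,\frac km+\frac{k\zeta}{\sqrt Q}\}$ |
| Lower bound for all protocols | Theorems 5.1, 6.1 | dissimilarity $\zeta$ | same as the previous row |

The paper makes three contributions.

- **An adaptive algorithm.** Suppose the gradient coordinates are sub-exponential, the restricted curvature is of constant order, and $m\gtrsim\log(Nm)$. Then DP-FedShrink-HT has squared error $\tilde O(k\Psi)$ for every profile, without knowing the profile. Each client shrinks its gradient *before* adding noise, and the shrinkage level doubles as a private certificate of the bias.

- **A matching lower bound.** For $\epsilon\le1$ and $\delta\le\epsilon^4/d^2$, every private protocol has worst-case squared error $\tilde\Omega(\min\{1,k\Psi\})$, whatever its rounds, communication or running time. This holds for every profile, for mean estimation and for linear and logistic regression.

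- **A statistical price of heterogeneity.** The profile does not affect the rate when the server is trusted or when $k=d$. In our setting it does. Since $k\zeta/\sqrt Q=\frac km\cdot\frac{\zeta}{\epsilon\sqrt N}$, dissimilarity up to $\epsilon\sqrt N$ is free. When this term dominates, the squared error decays only as $N^{-1/2}$. Even for identical clients with $k\le m$, the optimal squared error stays at $k/m$, up to logarithms, throughout $k/(m\epsilon^2)\le N\le d/(m\epsilon^2)$.

Section 2 reviews earlier work, and Section 3 fixes notation and assumptions. Section 4 analyzes the algorithm. Section 5 proves the lower bound, Section 6 transfers it to regression, and Section 7 concludes.

## 2. Related work

### 2.1. Differential privacy

In a *protocol*, the clients and a server post messages on a public board. The board determines who speaks next. A client's message may depend on the board, its own records and its private coins. The server has no data, and its coins are public. Messages lie in standard Borel spaces, and their number is finite but arbitrary. The estimate $\hat x$ is a function of the final transcript $Y$.

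**Definition 1** (Federated DP). *A protocol is $(\epsilon,\delta)$-DP if $\mathbb P[Y\in O]\le e^\epsilon\,\mathbb P[Y'\in O]+\delta$ for every event $O$, whenever $Y$ and $Y'$ are its transcripts on inputs that differ in one record of one client.*

This is the notion of [4], applied to the transcript. For general convex losses, the optimal risk in this model was found in [5], and [6] showed that heterogeneous clients attain the same risk. Minimax results for estimation without sparsity include [7, 8].

The closest works are [3] and [9]. For sparse regression with identical clients, the upper bound of Li et al. [3] is, up to logarithms, the better of the first two rows of Table 1. Zhang et al. [9] show that a dimension-dependent error is unavoidable with an untrusted server. For one record per client, interactive lower bounds appear in [10], which builds on [11]. Our lower bound for the middle term of (2) belongs to this line of work. To our knowledge, the dependence on the profile and the matching algorithm are new.

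Sparse estimation with several records per user has also been studied under user-level local privacy [12, 13] and shuffled privacy [14]. The algorithms of [12, 13] also use local information about the support. Gaps between two-party and central privacy go back to [15].

Our lower bound combines two known tools. One is the cut-and-paste property of protocols from the study of set disjointness [16, 17]. The other is fingerprinting [18, 2], which [7] uses to bound the Fisher information of a private transcript. We need a version for finite shifts of the mean. Spreading nuisance coordinates over many levels resembles the selection lower bound of [19].

### 2.2. Optimization methods

Iterative HT with a relaxed sparsity level converges linearly under restricted strong convexity and smoothness [20, 21]. Its private versions either perturb the gradient and then threshold [22, 1], or select coordinates privately [2].

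Soft thresholding at an order statistic is a known operator [23]. We use it to control sensitivity, in the spirit of Lipschitz extensions in privacy [24].

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The $s$-th largest of $|g_1|,\dots,|g_d|$ is $|g|_{(s)}$, with $|g|_{(s)}=0$ for $s>d$. These order statistics are 1-Lipschitz in $\|\cdot\|_\infty$, and

$$|g+g'|_{(s+s'+1)}\le|g|_{(s+1)}+|g'|_{(s'+1)}.\tag{3}$$

The operator $\mathcal H_{k'}$ keeps $k'$ entries of largest magnitude, and $\pi_I$ keeps the entries indexed by $I$. The letter $C$ denotes absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(Nmd/(\epsilon\delta))$.

The Hellinger distance is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Total variation is at most $H$, and $H^2$ is at most both the KL and the $\chi^2$ divergence.

**Lemma 3.1** ([21]). *If $\|x^*\|_0\le k<k'$, then for every $y$,*
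$$\|\mathcal H_{k'}(y)-x^*\|^2\le\Big(1+2\sqrt{k/(k'-k)}\Big)\|y-x^*\|^2 .$$

### 3.1. Rényi differential privacy

A mechanism is $(\alpha,r)$-RDP if its output laws on adjacent inputs have Rényi divergence of order $\alpha$ at most $r$.

**Lemma 3.2** ([25]). *Adding $\mathcal N(0,\sigma^2\mathbf I)$ to a query of $l_2$-sensitivity $\Delta$ is $(\alpha,\alpha\Delta^2/(2\sigma^2))$-RDP. The parameters $r$ add under adaptive composition. An $(\alpha,r)$-RDP mechanism is $(r+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.*

### 3.2. Assumptions

Throughout, $0<\epsilon\le1$, $\|x^*\|_0\le k$, $\|x^*\|\le R$ and $\nabla F(x^*)=0$. Given $L\ge\rho>0$, set

$$\kappa=L/\rho,\qquad k'=\lceil5\kappa^2k\rceil,\qquad s_0=\lceil48\kappa^2k'\rceil,\qquad\bar s=s_0+2k',$$

and let $\mathcal X=\{x:\|x\|_0\le\bar s,\ \|x-x^*\|\le R\}$.

**Assumption 1** (Tails). *For all $i$, $j$ and $x\in\mathcal X$, a record $z\sim\mathcal D_i$ satisfies $E[\nabla f_z(x)]=\nabla F_i(x)$ and $E[\exp(|\nabla_jf_z(x)|/G)]\le2$.*

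**Assumption 2** (Profile). *For every $s\in[d]$, $\frac1N\sum_i|\nabla F_i(x^*)|_{(s)}\le G\lambda_s$.*

**Assumption 3** (Restricted curvature). *Each $F_i$ is twice continuously differentiable. For all $x\in\mathcal X$, all $\bar s$-sparse unit vectors $u$ and all $i$, we have $u^\top\nabla^2F(x)u\ge\rho$ and $|u^\top\nabla^2F_i(x)u|\le L$.*

Assumption 1 allows individual gradients of norm about $G\sqrt d$. The local objectives need not be convex or have sparse minimizers.

## 4. The DP-FedShrink-HT

For an integer $s\ge1$, define

$$\tau_s(g)=|g|_{(s+1)},\qquad\Phi_s(g)_j=\operatorname{sign}(g_j)\,\big(|g_j|-\tau_s(g)\big)_+ .$$

**Lemma 4.1.** *We have $\|\Phi_s(g)-g\|_\infty\le\tau_s(g)$. The map $g\mapsto(\Phi_s(g),\tau_s(g))$ is $3\sqrt s$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|$.*

*Proof.* The first claim is immediate. Let $\|g-g'\|_\infty=a$. The two thresholds differ by at most $a$. Soft thresholding is 1-Lipschitz in its argument and in its threshold, so $\|\Phi_s(g)-\Phi_s(g')\|_\infty\le2a$. Both vectors are $s$-sparse. The squared distance between the two pairs is therefore at most $8sa^2+a^2\le9sa^2$. □

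A small $s$ thus needs little noise but causes a bias of up to $\tau_s$. In Algorithm 1 the clients report all dyadic values of $s$, and the server chooses among them.

**Algorithm 1** DP-FedShrink-HT

**Input:** the number of rounds $T\le m$; $G,L,R,k',\epsilon$; and $\delta,\beta\in(0,1)$. Set

$$b=\lfloor m/T\rfloor,\qquad\ell=\log(10Nmd^2/\beta),\qquad\mathcal S=\{1,2,4,\dots,2^{\lceil\log_2d\rceil}\},$$
$$\alpha=1+\frac{2\log(1/\delta)}\epsilon,\qquad\sigma^2=\frac{36\alpha|\mathcal S|G^2\ell^2}{b^2\epsilon},\qquad e_s=\sigma\sqrt{2s\ell/N}.$$

Start from $x_0=0$. For $t=0,\dots,T-1$:

1. Each client $i$ takes $b$ unused records. It clips every coordinate of their gradients at $x_t$ to $[-G\ell,G\ell]$, and averages them to get $g_i$.
2. For every $s\in\mathcal S$, client $i$ posts $(\Phi_s(g_i),\tau_s(g_i))+\mathcal N(0,s\sigma^2\mathbf I_{d+1})$.
3. The server averages these messages over clients to get $(\tilde\Phi_s,\tilde\tau_s)$.
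4. The server picks $\hat s\in\arg\min_{s\in\mathcal S}(\tilde\tau_s+2e_s)$ and posts $x_{t+1}=\mathcal H_{k'}(x_t-\tilde\Phi_{\hat s}/L)$.

**Output:** the projection $\hat x$ of $x_T$ onto $\{x:\|x\|\le R\}$.

### 4.1. Differential Privacy Guarantee of the DP-FedShrink-HT

**Theorem 4.2.** *Algorithm 1 is $(\epsilon,\delta)$-DP on all inputs.*

*Proof.* A record enters at most one batch. Given the board, changing that record affects the law of only one client's message in one round, and it moves $g_i$ by at most $2G\ell/b$ in $\|\cdot\|_\infty$.

Divide the part of this message indexed by $s$ by $\sqrt s$. By Lemma 4.1, the result is a Gaussian mechanism with variance $\sigma^2$ and sensitivity $6\sqrt{|\mathcal S|}\,G\ell/b$. By Lemma 3.2, the transcript is $(\alpha,\epsilon/2)$-RDP and hence $(\epsilon,\delta)$-DP. □

The argument does not require the server or the other clients to follow the protocol.

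### 4.2. Convergence Guarantee of the DP-FedShrink-HT

For a sufficiently large absolute constant $C$, let

$$\nu^2=C\kappa^4T^2\ell^4\log(e/\delta)\,G^2\,\Psi .$$

**Lemma 4.3.** *Let Assumptions 1–3 hold. Condition on the rounds before $t$, and suppose $\|x_t-x^*\|\le R$. With probability at least $1-\beta/T$,*
$$\|\tilde\Phi_{\hat s}-\nabla F(x_t)\|_\infty\le\frac{L\|x_t-x^*\|}{\sqrt{s_0}}+\nu .$$

*Proof.* Let $\bar g=\frac1N\sum_ig_i$ and $\bar\tau_s=\frac1N\sum_i\tau_s(g_i)$. The current batches are independent of $x_t$. By Markov's inequality, Bernstein's inequality and the Gaussian tail bound, the following all hold except with probability $(2Nbd+4Nd+4d^2)e^{-\ell}\le\beta/T$:

- No coordinate is clipped.
- $\|g_i-\nabla F_i(x_t)\|_\infty\le CG\ell/\sqrt b$ for all $i$, and $\|\bar g-\nabla F(x_t)\|_\infty\le CG\ell/\sqrt{Nb}$.
- For every $s\in\mathcal S$, each entry of the averaged noise has magnitude at most $e_s$.

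By Lemma 4.1 and the choice of $\hat s$,

$$\|\tilde\Phi_{\hat s}-\bar g\|_\infty\le\bar\tau_{\hat s}+e_{\hat s}\le\tilde\tau_{\hat s}+2e_{\hat s}\le\min_{s\in\mathcal S}(\bar\tau_s+3e_s)=:A .$$

At the largest scale $\bar\tau_s=0$, so

$$A\le3e_{2d}.\tag{4}$$

Next let $v_i=\nabla F_i(x_t)-\nabla F_i(x^*)$. The vector $x_t-x^*$ is $2k'$-sparse. Integrating the Hessian along the segment and using Assumption 3 gives $\|\pi_Jv_i\|\le L\|x_t-x^*\|$ whenever $|J|\le s_0$. Hence $|v_i|_{(s_0+1)}\le L\|x_t-x^*\|/\sqrt{s_0}$.

Fix an integer $s_1\in[k,d]$. Take the smallest $s\in\mathcal S$ with $s\ge\min\{s_1+s_0,d\}$. By (3) and Assumption 2,

$$A\le G\lambda_{s_1+1}+\frac{L\|x_t-x^*\|}{\sqrt{s_0}}+\frac{CG\ell}{\sqrt b}+3e_{2(s_1+s_0)}.\tag{5}$$

We have $b\ge m/(2T)$, $s_1+s_0\le C\kappa^4s_1$, and $e_s^2\le CT^2\ell^4\log(e/\delta)G^2s/Q$. Use (4) if $d/Q\le1/m$, and otherwise use (5) with the best $s_1$. Adding the bound on $\|\bar g-\nabla F(x_t)\|_\infty$ proves the claim. □

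**Theorem 4.4.** *Under Assumptions 1–3, with probability at least $1-\beta$,*
$$\|\hat x-x^*\|\le\min\big\{2R,\ e^{-T/(4\kappa)}R+24\sqrt{k'}\,\nu/\rho\big\}.$$

*Proof.* The bound $2R$ always holds. So we may assume that $r_\infty:=12\sqrt{k'}\nu/\rho$ is at most $R$.

Suppose that $\|x_t-x^*\|\le R$ and that the conclusion of Lemma 4.3 holds. Let $I$ consist of the supports of $x_t$ and $x^*$ and the indices kept in $x_{t+1}$. Then $|I|\le3k'$, and $x_{t+1}$ is also a hard thresholding of $y=x_t-\pi_I\tilde\Phi_{\hat s}/L$.

Since $\nabla F(x^*)=0$, we have $\pi_I\nabla F(x_t)=B(x_t-x^*)$, where $B$ is the $I\times I$ block of an averaged Hessian. Its eigenvalues lie in $[\rho,L]$. Using $\sqrt{3k'/s_0}\le1/(4\kappa)$,

$$\|y-x^*\|\le\Big(1-\frac1\kappa\Big)\|x_t-x^*\|+\frac{\sqrt{3k'}}L\|\tilde\Phi_{\hat s}-\nabla F(x_t)\|_\infty\le\Big(1-\frac3{4\kappa}\Big)\|x_t-x^*\|+\frac{\sqrt{3k'}\,\nu}L .$$

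Since $k'-k\ge4\kappa^2k$, Lemma 3.1 gives $\|x_{t+1}-x^*\|\le(1+\frac1{2\kappa})\|y-x^*\|$. Therefore

$$\|x_{t+1}-x^*\|\le\Big(1-\frac1{4\kappa}\Big)\|x_t-x^*\|+\frac{r_\infty}{4\kappa}\le R .$$

Induction and a union bound over rounds give $\|x_T-x^*\|\le e^{-T/(4\kappa)}R+r_\infty$. The final projection does not increase this distance. □

### 4.3. The Utility Bound of the DP-FedShrink-HT

**Theorem 4.5.** *Let Assumptions 1–3 hold. Let $T=\lceil2\kappa\log(e+Nm\rho^2R^2/G^2)\rceil$, and suppose $m\ge T$. The output is $k'$-sparse, and with probability at least $1-\beta$,*
$$\|\hat x-x^*\|^2\le\min\Big\{4R^2,\ C\kappa^6T^2\ell^4\log(e/\delta)\,\frac{G^2}{\rho^2}\,k\Psi\Big\}.$$

*Proof.* Apply Theorem 4.4, using $k'\le6\kappa^2k$ and $e^{-T/(2\kappa)}R^2\le G^2/(\rho^2Nm)$. □

**Corollary 4.5.1** (Computational Complexity). *Each client evaluates at most $m$ individual gradients in total, and performs $O(md+Td\log(2d))$ further arithmetic operations.*

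**Remark 4.6.** For mean estimation, $f_z(x)=\frac12\|x-z\|^2$, one round suffices for every $m\ge1$. Here $\kappa=1$, and $v_i=-x^*$ is $k$-sparse. Both terms proportional to $\|x_0-x^*\|$ vanish from the proofs above, so Theorem 4.5 holds with $T=1$.

**Remark 4.7.** A trusted server can pool the batches and act as a single client with objective $F$. That client has zero profile. The same proof then gives squared error $\tilde O\big(\frac k{Nm}+\frac{k^2}{N^2m^2\epsilon^2}\big)$ for constant $G,L,\rho,R,\beta$. This is the central rate of [2], and it does not depend on $\lambda$.

## 5. The Minimax Lower Bound

In this section $f_z(x)=\frac12\|x-z\|^2$ and $\mathcal D_i=\mathcal N(\mu_i,\mathbf I)$. Then $x^*=\mu:=\frac1N\sum_i\mu_i$ and $\nabla F_i(x^*)=\mu-\mu_i$. Put

$$h_0^2=\frac1{m\log(ed/\epsilon)},$$

and let $\Psi_-$ be (2) with $\min\{h_0^2,d/Q\}$ as its middle term. Thus $\Psi_-\ge\Psi/\log(ed/\epsilon)$.

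**Theorem 5.1.** *Let $N\ge2$, $m\ge1$, $1\le k\le d$ and $\delta\le\epsilon^4/d^2$. Let $\lambda$ be any profile, and let $c>0$ be any sufficiently small absolute constant. For every $(\epsilon,\delta)$-DP protocol there are $\mu_1,\dots,\mu_N$ and $D\in[d]$ such that:*

1. *$\mu$ is $k$-sparse, and $\|\mu_i\|_\infty\le2\sqrt{c/k}$ for all $i$.*
2. *Each $\mu_i-\mu$ is $D$-sparse, vanishes on the support of $\mu$, and has entries of magnitude at most $\lambda_D$.*
3. *With probability at least $1/3$, $\|\hat x-\mu\|^2\ge\frac c{240}\min\{1,k\Psi_-\}$.*

By items 1 and 2, this instance satisfies Assumptions 1–3 with $R=L=\rho=1$ and an absolute constant $G\ge1$.

Let $M$ denote the $N\times d$ array with rows $\mu_i$, and let $P_M$ be the law of the transcript. We abbreviate $H(P_M,P_{M'})$ to $H(M,M')$. Let $\mathbf e_{ij}$ be the array with a single one in position $(i,j)$, and define

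$$\mathcal E_{ij}(M;h)=H^2(M,\,M+h\,\mathbf e_{ij}).$$

We first show that privacy gives each client a budget for $\sum_j\mathcal E_{ij}$. We then show that interaction cannot concentrate this budget on the signal.

### 5.1. The Budget of a Client

**Lemma 5.2.** *Let the protocol be $(\epsilon,\delta)$-DP with $\delta\le\epsilon^4/d^2$. There is an absolute constant $C_0$ such that, for every array $M$, every client $i$ and every $|h|\le h_0$,*
$$\sum_{j=1}^d\mathcal E_{ij}(M;h)\le C_0m^2\epsilon^2h^2 .$$

*Proof.* All expectations are under $M$. Write the records of client $i$ as $\mu_i+w_l$ for $l\in[m]$, and put

$$W_{l,j}=\prod_{l'\le l}e^{hw_{l',j}-h^2/2},\qquad\Delta_{l,j}=W_{l,j}-W_{l-1,j}=W_{l-1,j}\big(e^{hw_{l,j}-h^2/2}-1\big).$$

The density of $P_{M+h\mathbf e_{ij}}$ with respect to $P_M$ is $1+\phi_j(Y)$, where $\phi_j(Y)=E[W_{m,j}-1\mid Y]$. Since $H^2\le\chi^2$, it suffices to bound

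$$V:=E\|\phi(Y)\|^2=\sum_jE\big[\phi_j(Y)(W_{m,j}-1)\big]=\sum_{l=1}^mE\langle\phi(Y),\Delta_l\rangle.\tag{6}$$

Because $mh^2\le1$, lognormal moments and Jensen's inequality give

$$\|\phi_j(Y)\|_{L^4}\le C\sqrt m\,|h|,\qquad\|W_{l,j}\|_{L^8}\le C,\qquad\|\Delta_{l,j}\|_{L^4}\le C|h|.\tag{7}$$

In particular $V$ is finite. The Gaussian tail bound also gives $\mathbb P[W_{l,j}>e^4]\le e^{-8/(mh^2)}\le(\epsilon/d)^8$.

Fix $l$. Let $Y'$ be the transcript after record $l$ of client $i$ is replaced by an independent copy. Put $X=\langle\phi(Y),\Delta_l\rangle$ and $X'=\langle\phi(Y'),\Delta_l\rangle$.

Given all the records and the copy, let $p$ and $p'$ be densities of $Y$ and $Y'$ with respect to a common measure. Then

$$|p-p'|\le2\epsilon p'+r,\qquad r:=(p-e^\epsilon p')_++(e^{-\epsilon}p'-p)_+ .$$

We have $r\le p+p'$, and privacy gives $\int r\le2\delta$. By Cauchy–Schwarz,

$$EX\le EX'+2\epsilon\sqrt{EX'^2}+\sqrt{2\delta\,(EX^2+EX'^2)}.\tag{8}$$

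The vector $w_l$ has independent coordinates and is independent of $(Y',W_{l-1})$. Hence $EX'=0$, and

$$EX'^2=(e^{h^2}-1)\sum_jE\big[\phi_j(Y')^2\,W_{l-1,j}^2\big]\le2h^2\big(e^8V+Cmh^2\epsilon^2\big).$$

For the inequality, split each term according to whether $W_{l-1,j}\le e^4$, and note that $Y'$ has the same law as $Y$. By Hölder's inequality and (7), the part with $W_{l-1,j}>e^4$ is at most $Cmh^2(\epsilon/d)^2$ for each $j$.

By (7), both $X$ and $X'$ have $L^2$ norm at most $Cd\sqrt m\,h^2$. The last term of (8) is therefore at most $C\epsilon^2\sqrt m\,h^2$. Summing (8) over $l$ and using (6),

$$V\le Cm\epsilon|h|\sqrt V+Cm^2\epsilon^2h^2 .$$

Solving this quadratic inequality proves the lemma. □

### 5.2. Cut and Paste

The next lemma is due to Jayram [17] (part (a)) and Bar-Yossef et al. [16] (part (b)). We include the short proof. For two arrays $M,M'$ and $A\subseteq[N]$, let $M^A$ take its rows in $A$ from $M'$ and its other rows from $M$.

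**Lemma 5.3.** *For every protocol:*

*(a) $H^2(M,M')\le4\sum_iH^2(M,M^{\{i\}})$.*

*(b) $H^2(M,M^{\{i\}})\le2H^2(M,M')$ for each $i$.*

*Proof.* The clients' data and coins are independent, and they remain independent given the board. The conditional law of a client's next message therefore depends on the array only through that client's row. Dominate this law by its average over the two candidate rows. The density of $P_{M^A}$ then factors into $N$ terms, and the $i$-th term depends on $A$ only through whether $i\in A$.

Let $\psi_A$ be the square root of this density. For disjoint $A$ and $B$ we have $\psi_A\psi_B=\psi_\emptyset\psi_{A\cup B}$. All these functions have unit $L^2$ norm, so

$$\|\psi_A-\psi_B\|=\|\psi_\emptyset-\psi_{A\cup B}\|.\tag{9}$$

(a) Let $A_1,\dots,A_t$ be disjoint, with $t$ even. In any Hilbert space,
$$\sum_{a<a'}\|\psi_{A_a}-\psi_{A_{a'}}\|^2\le t\sum_a\|\psi_{A_a}-\psi_\emptyset\|^2 .$$
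A uniformly random perfect matching contains each pair with probability $1/(t-1)$. By (9), merging the sets along some perfect matching multiplies $\sum_a\|\psi_{A_a}-\psi_\emptyset\|^2$ by at most $t/(t-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge until one set remains. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$.

(b) Let $B=[N]\setminus\{i\}$. Write $\psi_\emptyset=uw$, $\psi_{\{i\}}=u'w$, $\psi_B=uw'$ and $\psi_{[N]}=u'w'$ with nonnegative factors. By (9),

$$2H^2(M,M')=\int(uw-u'w')^2+(u'w-uw')^2\ge\int(u-u')^2(w^2+w'^2).$$

Indeed, the two integrands differ by $2uu'(w-w')^2$. The right side is at least $H^2(M,M^{\{i\}})$. □

### 5.3. Proof of Theorem 5.1

**Reduction to testing.** We use Assouad's argument. Let $v$ be uniform on $\{0,1\}^k$, and let $\omega$ be independent auxiliary randomness. Suppose the array is a function of $(v,\omega)$. Suppose also that $\omega$ determines distinct coordinates $j_1,\dots,j_k$ and offsets $o_r$ with $\mu_{j_r}=o_r+\theta v_r$. Let $M_{r,0}$ and $M_{r,1}$ be the arrays with $v_r$ set to $0$ and $1$, and define

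$$\bar H^2=\frac1k\sum_rE\big[H^2(M_{r,0},M_{r,1})\big].$$

Guess $v_r$ by rounding $\hat x_{j_r}$ to the nearer of $o_r$ and $o_r+\theta$. The expected fraction of wrong guesses is at least $(1-\bar H)/2$. If $\bar H^2\le1/25$, this is at least $2/5$, so the fraction is at least $1/10$ with probability at least $1/3$. Each wrong guess contributes $\theta^2/4$ to the squared error. Hence, for some realization of the array,

$$\mathbb P\big[\|\hat x-\mu\|^2\ge k\theta^2/40\big]\ge1/3.\tag{10}$$

We establish $\bar H^2\le1/25$ with $\theta^2=c\min\{1/k,t\}$ for each of

$$t_1=\frac1{Nm},\qquad t_2=\min\Big\{h_0^2,\frac dQ\Big\},\qquad t_3=\frac kQ,\qquad t_4=\max_{D\in[d]}\min\Big\{\lambda_D^2,\frac DQ\Big\}.$$

In Cases 1, 2 and 4, fix $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Draw $j_r$ uniformly from block $r$, independently over $r$. Let $\mu$ equal $\theta v_r$ at $j_r$ and zero elsewhere, and let $\mu^{(r)}$ be $\mu$ with $v_r$ set to zero. For every nonnegative function $\varphi$,

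$$\frac1k\sum_rE[\varphi(\mu^{(r)},j_r)]\le\frac4d\sum_{j=1}^dE[\varphi(\mu,j)].\tag{11}$$

This holds because $\mu^{(r)}$ is independent of $j_r$, its law is that of $\mu$ conditioned on an event of probability $1/2$, and $k\lfloor d/k\rfloor\ge d/2$.

**Case 1: sampling error.** Give every client the mean $\mu$. By data processing, $\bar H^2\le Nm\theta^2/2\le c/2$.

**Case 2: signal below the local noise.** Use the same instance, now with $\theta\le h_0$. Lemma 5.3(a) gives $H^2(M_{r,0},M_{r,1})\le4\sum_i\mathcal E_{ij_r}(M_{r,0};\theta)$. By (11) and Lemma 5.2,

$$\bar H^2\le\frac{16C_0Q\theta^2}d\le16C_0c .$$

**Case 3: known support.** Choose an integer $J$ with $h:=\theta/J\le h_0$. Let $j_r=r$, and draw the $o_r$ independently and uniformly from $\{0,h,\dots,(J-1)h\}$. Give every client the mean $\mu$ with entries $o_r+\theta v_r$ for $r\le k$ and zero elsewhere. These $k$ entries are independent and uniform on $\{0,h,\dots,(2J-1)h\}$.

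Let $M[u]$ be the array with all of column $r$ set to $uh$. The arrays $M_{r,0}$ and $M_{r,1}$ are joined by $J$ steps of size $h$. By the triangle inequality, Cauchy–Schwarz and Lemma 5.3(a),

$$H^2(M_{r,0},M_{r,1})\le4J\sum_{u=0}^{2J-1}\sum_i\mathcal E_{ir}(M[u];h).$$

The right side has expectation $8J^2\sum_iE[\mathcal E_{ir}(M;h)]$. Lemma 5.2 now gives $\bar H^2\le8C_0Q\theta^2/k\le8C_0c$.

**Case 4: heterogeneity.** Assume $t_4>0$, and let $D$ attain the maximum. We give each client $D$ decoy coordinates that cancel exactly in the global mean.

Partition the clients into pairs, with one triple if $N$ is odd, and let $q(i)$ be the group of client $i$. Assign weights $a_i$ equal to $(1,-1)$ in a pair and $(2,-1,-1)$ in the triple. Choose an even $J$ with $h:=\theta/J\le h_0/2$, and let $\mathcal G=\{-Jh,\dots,-h,0,h,\dots,Jh\}$.

Independently for each group $q$, draw a uniform $D$-subset $A_q\subseteq[d]$. Let $\xi_q\in\mathbb R^d$ have independent uniform entries from $\mathcal G$ on $A_q$, and zeros elsewhere. Define

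$$M(\mu,\xi)_{ij}=\begin{cases}\theta,&j\in\operatorname{supp}(\mu),\\ a_i\,\xi_{q(i),j},&\text{otherwise.}\end{cases}$$

The weights in each group sum to zero, so the rows average to $\mu$. For $c\le1/4$ we have $2\theta\le\lambda_D$, so item 2 holds.

Fix $r$, and write $j=j_r$, $M=M_{r,0}$ and $M'=M_{r,1}$. The arrays $M$ and $M'$ differ only in column $j$. Let $M_q[u]$ be $M$ with $\xi_{q,j}$ replaced by $u$.

The key observation is that a decoy can imitate the signal for any single client. For $q=q(i)$, the level $\theta/a_i$ lies in $\mathcal G$, and row $i$ of $M_q[\theta/a_i]$ equals row $i$ of $M'$. Apply Lemma 5.3(b) to the pair $(M,M_q[\theta/a_i])$. Then walk along $\mathcal G$ in at most $2J$ steps, and apply Lemma 5.3(a) to each step. This gives

$$H^2(M,M^{\{i\}})\le2H^2(M,M_q[\theta/a_i])\le16J\sum_{u\in\mathcal G}\sum_{i'\in q}\mathcal E_{i'j}(M_q[u];a_{i'}h).$$

Groups have at most three members, and $|\mathcal G|\le3J$. Let $U$ be uniform on $\mathcal G$ and independent of everything else. Lemma 5.3(a) gives

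$$H^2(M,M')\le576J^2\sum_iE_U\big[\mathcal E_{ij}(M_{q(i)}[U];a_ih)\big].$$

Average over $r$ and apply (11):

$$\bar H^2\le2304J^2\sum_iE\big[\mathcal E_{ij}(M(\mu,\xi');a_ih)\big].\tag{12}$$

In (12), $j$ is uniform on $[d]$ and independent of $(\mu,\xi,U)$. In the $i$-th term, $\xi'$ is $\xi$ with $\xi_{q(i),j}$ replaced by $U$.

Let $A'=A_{q(i)}\cup\{j\}$. By symmetry, $j$ is uniform on $A'$ given $A'$. Given $(A',j)$, the entries of $\xi'_{q(i)}$ on $A'$ are independent and uniform on $\mathcal G$, and its other entries vanish. So $j$ remains uniform on $A'$ given $(\mu,\xi',A')$.

Since $|A'|\ge D$ and $|a_ih|\le2h\le h_0$, Lemma 5.2 bounds each expectation in (12) by $4C_0m^2\epsilon^2h^2/D$. Therefore

$$\bar H^2\le\frac{9216\,C_0Q\theta^2}D\le9216\,C_0c .$$

**Combining the cases.** For small $c$, all four cases give $\bar H^2\le1/25$. Item 1 holds in each case, and item 2 is trivial in the first three.

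Let $s$ be the least integer in $[k,d]$ with $\lambda_{s+1}^2\le s/Q$. The last term of (2) is at most $2s/Q$. If $s=k$, this equals $2t_3$. Otherwise $\lambda_s^2>(s-1)/Q\ge s/(2Q)$, and so $2s/Q\le4t_4$.

Thus $\Psi_-\le6\max\{t_1,t_2,t_3,t_4\}$. Applying (10) in the case that attains the maximum proves item 3. □

**Corollary 5.1.1** (Two clients). *Let $N=2$, $k=1$ and $\delta\le\epsilon^4/d^2$. There is an absolute constant $c_1>0$ such that squared error below $c_1$ with probability $3/4$, on all instances with $\|\mu_i\|_\infty\le1$, requires $m=\Omega(\sqrt d/\epsilon)$.*

*Proof.* Take $\lambda_1=\dots=\lambda_d=1$. Then $\Psi_-\ge\min\{1,d/Q\}$. □

By Remark 4.7, a trusted server solves the same problem with $\tilde O(1/\epsilon)$ records.

## 6. Linear and Logistic Regression

Now a record is $z=(a,y)$. The loss is either $\frac12(y-\langle a,x\rangle)^2$ or $\log(1+e^{-y\langle a,x\rangle})$.

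**Theorem 6.1.** *For each of the two losses there are absolute constants $G,L,\rho,c_2>0$ with the following property. Under the conditions of Theorem 5.1, every $(\epsilon,\delta)$-DP protocol has an instance satisfying Assumptions 1–3 with $R=1$ on which*
$$\mathbb P\Big[\|\hat x-x^*\|^2\ge\frac{c_2\min\{1,k\Psi_-\}}{\log(24Nm)}\Big]\ge\frac14 .$$
*In this instance, each client's data follow a well-specified Gaussian linear model or logistic model, respectively.*

We convert each record $z\sim\mathcal N(\mu_i,\mathbf I)$ into a regression record, using private coins. The conversion acts record by record, so it turns a private regression protocol into a private protocol for the mean.

The constants $L$ and $\rho$ below are absolute, so $\bar s\le Ck$. Choose $c$ in Theorem 5.1 so small that $\mu$ and every $\mu_i$ have norm at most $1/2$ on any $\bar s$ coordinates. By item 2, $\langle\mu_i-\mu,\mu\rangle=0$.

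### 6.1. Linear Regression

Let $\gamma^2=2\log(24Nm)$, $\eta_i=\mu_i/\gamma$ and $\eta=\mu/\gamma$. For each record, draw $y\sim\mathcal N(0,1)$ and $w\sim\mathcal N(0,\mathbf I)$. Let $\tilde y$ be $y/\gamma$ clipped to $[-1,1]$, and set

$$a=\tilde yz+\sqrt{1-\tilde y^2}\,w .$$

Clipping occurs somewhere with probability at most $1/12$. So, up to total variation $1/12$, client $i$ holds samples with $y\sim\mathcal N(0,1)$ and $a\mid y\sim\mathcal N(y\eta_i,\mathbf I)$. This is a Gaussian linear model with design covariance $\mathbf I+\eta_i\eta_i^\top$.

Assumption 3 holds with $\rho=1$ and $L=2$. On $\mathcal X$, each gradient coordinate is a product of two centered Gaussians of bounded variance, so Assumption 1 holds with an absolute $G\ge1$.

We have $\nabla F_i(x)=(\mathbf I+\eta_i\eta_i^\top)x-\eta_i$. At the $k$-sparse vector $x^*=\eta/(1+\|\eta\|^2)$, orthogonality gives

$$\nabla F_i(x^*)=\frac{\eta-\eta_i}{1+\|\eta\|^2}.$$

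These vectors average to zero and satisfy Assumption 2.

On the ball $\|\eta\|\le1/2$, the map $\eta\mapsto x^*$ has a symmetric Jacobian with eigenvalues at least $1/3$. Choose $\hat\eta$ in this ball whose image is nearest to $\hat x$. Then $\|\gamma\hat\eta-\mu\|\le6\gamma\|\hat x-x^*\|$. Theorem 5.1 gives the claim with probability $1/3-1/12=1/4$.

### 6.2. Logistic Regression

Draw a uniform sign $y$ and set $a=yz$. By Bayes' rule, client $i$ has a logistic model with coefficient $2\mu_i$. Let $\varsigma(t)=1/(1+e^{-t})$ and $x^*=2\mu$.

Write $z=z^0+(\mu_i-\mu)$ with $z^0\sim\mathcal N(\mu,\mathbf I)$. Orthogonality gives $\langle z,x^*\rangle=\langle z^0,x^*\rangle$, so

$$\nabla F_i(x^*)=-E\big[z^0\varsigma(-\langle z^0,x^*\rangle)\big]+(\mu-\mu_i)\,E\big[\varsigma(-\langle z^0,x^*\rangle)\big].$$

The first term is the expected gradient of a well-specified model at its true coefficient, so it vanishes. The scalar in the second term lies in $(0,1)$ and is the same for all clients. Hence $\nabla F(x^*)=0$, and Assumption 2 holds for any $G\ge1$.

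Assumption 1 follows from $|\nabla_jf_z|\le|z_j|$. For Assumption 3, note that

$$u^\top\nabla^2F_i(x)u=E\big[\varsigma'(\langle z,x\rangle)\langle z,u\rangle^2\big]\le1 .$$

The Gaussian $\langle z,u\rangle$ has variance one. The Gaussian $\langle z,x\rangle$ has mean in $[-1,1]$ and variance at most four. So $|\langle z,u\rangle|\ge1/2$ and $|\langle z,x\rangle|\le5$ hold together with probability at least $1/2$, and we may take $L=1$ and $\rho=\varsigma'(5)/8$. Applying Theorem 5.1 to $\hat x/2$ completes the proof of Theorem 6.1. □

### 6.3. The Minimax Rate

**Corollary 6.2.** *Let $N\ge2$, $0<\delta\le\epsilon^4/d^2$ and $m\ge C\log(Nm)$. For any of the three losses, consider the instances satisfying Assumptions 1–3 with $R=1$ and the absolute constants above. The least squared error that an $(\epsilon,\delta)$-DP protocol can guarantee with probability $9/10$ is $\tilde\Theta(\min\{1,k\Psi\})$.*

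*If Assumption 2 is replaced by $\frac1N\sum_i\|\nabla F_i(x^*)\|^2\le G^2\zeta^2$, this error is*
$$\tilde\Theta\Big(\min\Big\{1,\ \frac k{Nm}+\frac{k^2}Q+\min\Big\{\frac{kd}Q,\ \frac km+\frac{k\zeta}{\sqrt Q}\Big\}\Big\}\Big).$$
*For mean estimation, the condition on $m$ is not needed.*

*Proof.* The first claim combines Theorems 4.2, 4.5, 5.1 and 6.1. The last follows from Remark 4.6.

The dissimilarity bound implies Assumption 2 with $\lambda_s=\zeta/\sqrt s$. Conversely, item 2 of Theorem 5.1 shows that the hard instances for this profile have $\|\nabla F_i(x^*)\|\le\sqrt D\,\lambda_D=\zeta$. It remains to evaluate the last term of (2).

For $s<d$ we have $\zeta^2/(s+1)+s/Q\ge\zeta/\sqrt Q$. The choice $s=\min\{d,\max\{k,\lceil\zeta\sqrt Q\rceil\}\}$ gives the matching upper bound. The term is therefore of order $k/Q+\min\{d/Q,\zeta/\sqrt Q\}$. □

## 7. Conclusions

Under the assumptions of Corollary 6.2, we have determined the optimal error of private federated sparse learning up to logarithmic factors. A client must pay for every coordinate that it cannot distinguish from the signal, whether the confusion comes from sampling noise or from its own distribution. Shrinking gradients before perturbing them attains this cost, and no amount of interaction reduces it.

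Several questions remain. We have not optimized the logarithmic factors or the dependence on $\kappa$, and we assume equal sample sizes and privacy budgets. The algorithm needs $\delta>0$, so the optimal rate under pure privacy is not settled here. Finally, the lower bound concerns information-theoretic privacy of a public transcript, and does not cover protocols that emulate a trusted server cryptographically.

## References

[1] G. Liang, Q. Tong, J. Ding, M. Pan, and J. Bi. Stochastic privacy-preserving methods for nonconvex sparse learning. Preprint submitted to *Information Sciences*, 2022.

[2] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.

[3] M. Li, Y. Tian, Y. Feng, and Y. Yu. Federated transfer learning with differential privacy. arXiv:2403.11343, 2024.

[4] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

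[5] A. Lowy and M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. In *ICLR*, 2023.

[6] C. Gao, A. Lowy, X. Zhou, and S. J. Wright. Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses. In *ICML*, 2024.

[7] T. T. Cai, A. Chakraborty, and L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.

[8] A. Auddy, X. Peng, and S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

[9] Z. Zhang, R. Nakada, and L. Zhang. Differentially private federated learning: Servers trustworthiness, estimation, and statistical inference. arXiv:2404.16287, 2024.

[10] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

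[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[12] Y. Ma, K. Jia, and H. Yang. Better locally private sparse estimation given multiple samples per user. In *ICML*, 2024.

[13] A. Kent, T. B. Berrett, and Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923, 2024.

[14] Y. Zhang, J. Tuo, M. Ding, Y. Ma, and D. Wang. On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822, 2026.

[15] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

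[17] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[18] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[19] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.

[20] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NeurIPS*, 2014.

[21] X. Li, R. Arora, H. Liu, J. Haupt, and T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.

[22] L. Wang and Q. Gu. Differentially private iterative gradient hard thresholding for sparse learning. In *IJCAI*, 2019.

[23] H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 2020.

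[24] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[25] I. Mironov. Rényi differential privacy. In *IEEE Computer Security Foundations Symposium*, 2017.
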